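# Online Conformal Prediction: Optimal Information Sharing Across Coverage Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods that output nested prediction sets estimate many quantiles at once, and it has been suggested that the levels can borrow strength from one another. We determine how much they can borrow. Suppose the score distribution drifts within an *unknown* family with monotone likelihood ratio. We give one deterministic, polynomial-time algorithm that produces nested sets and has long-run coverage on every sequence. For every such family, and at every level satisfying a density condition, its squared quantile error is at most that of the best oracle that knows the family plus a term of order $T^{-2/3}$, up to logarithms. The extra term does not grow with the amount of drift, and both terms are necessary. When the quantile moves by $\delta$ per round on average, the error for shifting uniform scores is $\tilde O(\delta+T^{-2/3})$, while any tracker driven by its own coverage errors incurs $\Omega(\delta^{2/3})$. For heavy-tailed scores with drifting volatility, an extreme level pays the same price for drift as the median. The same algorithm also handles drift in several unknown directions.

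## 1 Introduction

Conformal prediction turns any predictive model into prediction sets with a coverage guarantee (Vovk, Gammerman and Shafer, 2005). Its online versions keep a long-run guarantee under distribution shift by moving a threshold after each observation (Gibbs and Candès, 2021). When users differ in their tolerance for risk, several thresholds are needed, and the sets should be nested.

Ochoa Rivera and Tewari (2026) argue that treating the levels jointly should also make each of them more accurate. They support this with a simulation on drifting uniform scores, in which a coupled update beats independent trackers. Their theory does not show the gain. If the true quantiles move by $\delta$ per round on average, their bounds on the squared error are of order $\sqrt\delta$ with or without the global coupling. This leaves open how large the gain can be, and whether it can be had without knowing how the levels are related.

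We answer both questions for drift driven by one hidden factor. The law of the score moves within a family $\mathcal P$ with monotone likelihood ratio. The learner does not know the family, which need not be a location, scale or other parametric model. For a given level, let $\Delta(P,Q)$ be the distance between the quantiles of $P$ and $Q$, and let $H$ be the Hellinger distance. Up to logarithms, we attain the squared error

$$
\underbrace{\sup_{P,Q\in\mathcal P}\min\Big\{\Delta(P,Q)^2,\ \frac{\delta\,\Delta(P,Q)}{H(P,Q)^2}\Big\}}_{\text{minimax error when }\mathcal P\text{ is known}}
\;+\;\underbrace{T^{-2/3}}_{\text{cost of learning }\mathcal P}.
$$

The reason is that a change can be much easier to see at one threshold than at another. The algorithm learns which thresholds give early warning for each level.

**Contributions.**

- We give a nested online conformal algorithm with long-run coverage at all levels on arbitrary sequences. Its only inputs are the levels and the horizon (Proposition 1).
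- We prove the rate above for every monotone likelihood ratio family, at all levels simultaneously, with explicit dependence on the level (Theorem 4.1).
- We prove a guarantee for families with no order, which covers drift in several directions (Theorem 4.2).
- We show that both terms are necessary, that single-level feedback can be polynomially worse, and that the likelihood ratio assumption cannot be weakened to stochastic order (Theorem 5.1).

## 2 Related Work

Most online conformal methods treat one level. The quantile tracker and its variants update a threshold from its own coverage errors (Angelopoulos et al., 2023, 2024). Gibbs and Candès (2024) convert dynamic regret into estimation error, and Liang et al. (2026) obtain minimax training-conditional guarantees under drift. These bounds are worst-case over broad classes of score laws. For squared error under a path-length budget, the familiar worst-case rate is $\delta^{2/3}$ (Baby and Wang, 2019).

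For several levels, Ding et al. (2025) obtain nestedness with adversarial coverage, and Liu et al. (2026) extend this to general online learners. Our isotonic step uses a discrete form of the inward flow property of Ding et al. These works do not show that joint estimation improves the tracking rate. In batch regression, pooling levels is known to improve asymptotic variances (Zou and Yuan, 2008).

Our algorithm is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). It enforces threshold-calibrated multivalid coverage (Gupta et al., 2022; Bastani et al., 2022) on groups built from recent scores. That multicalibration and weak learning together imply accuracy was shown for batch regression by Globus-Harris et al. (2023). Reusing similar past situations goes back to analog forecasting (Lorenz, 1969) and long-term memory in online learning (Bousquet and Warmuth, 2002).

The oracle rate is a Hellinger modulus in the sense of Donoho and Liu (1991). We use the fact that thresholding a likelihood ratio nearly preserves Hellinger distance (Bhatt et al., 2021; Pensia et al., 2023). Compton and Valiant (2025) use this fact to estimate the center of an i.i.d. symmetric sample adaptively, and Wang and Gao (2026) use sample quantiles for the same task. Mösching and Dümbgen (2020) estimate ordered families whose index is observed. Here the index is hidden and moving, and there is no symmetry or translation structure.

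## 3 Setting

Fix miscoverage levels $0<\alpha_1<\dots<\alpha_K<1$ and a horizon $T\ge32$. In round $t$ the learner chooses thresholds $q_{t,1}\ge\dots\ge q_{t,K}$, which define the nested sets
$$\mathcal C_t^i=\{y:s_t(X_t,y)\le q_{t,i}\}.$$
It then observes the real score $s_t=s_t(X_t,Y_t)$ and the errors $\mathrm{err}_{t,i}=\mathbb 1\{s_t>q_{t,i}\}$. Ties must be allowed, since otherwise an adversary could place every score between the first two thresholds.

We write $\ell=\log(KT)$. The constants $C,c>0$ are absolute unless stated otherwise, and $\tilde O$ hides powers of $\ell$.

**Drift.** The coverage guarantee needs no assumptions. For the accuracy guarantees, let $P_t$ be the conditional law of $s_t$ given the past. It may be chosen adaptively from an unknown family $\mathcal P$. To permit discretization, every $P\in\mathcal P$ has a density bounded by $T$ and satisfies $P(|s|>T)\le T^{-2}$.

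Fix a level $\alpha=\alpha_i$ and drop the index $i$. Let $F_P$ be the distribution function of $P$, let $q^*(P)$ be its $(1-\alpha)$-quantile, and put $q_t^*=q^*(P_t)$. The level is **$(p,\varrho)$-regular** if the quantiles $q^*(P)$ lie in an interval of length one and, for all $P\in\mathcal P$ and $|x-q^*(P)|\le3$,
$$
|F_P(x)-(1-\alpha)|\ge p\,|x-q^*(P)|,\qquad F_P'(x)\le\varrho p. \tag{1}
$$
The unit length is a normalization. Condition (1) is a local version of the density and Lipschitz assumptions of Ochoa Rivera and Tewari. Set
$$v=\alpha(1-\alpha),\qquad \kappa=v/p^2 .$$
By (1), $3p\le\min\{\alpha,1-\alpha\}$. Hence $p\le v$ and $\kappa\ge1/p$. Also $\varrho\ge1$.

The tracking error and the path length at this level are
$$
\mathcal E_T=\frac1T\sum_{t=1}^Te_t^2,\quad e_t=\min\{|q_t-q_t^*|,1\},\qquad V_T=\sum_{t<T}|q_{t+1}^*-q_t^*|.
$$
When $e_t<1$, the conditional coverage in round $t$ is within $\varrho p\,e_t$ of $1-\alpha$.

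**Distances.** Let $\Delta(P,Q)=|q^*(P)-q^*(Q)|$ and $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Define
$$
R(\delta)=\sup_{P,Q\in\mathcal P:\ \Delta>0}\min\Big\{\Delta^2,\frac{\delta\Delta}{H^2}\Big\},
\qquad
h(P,Q)=\sup_{A\text{ interval}}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|.
$$
Let $h_1$ be defined like $h$, with half-lines in place of intervals. A half-line of scores is a prediction set, and an interval is the band between two nested sets.

The family has **monotone likelihood ratio (MLR)** if the density ratio of any two members is monotone on the union of their supports. Examples are one-parameter natural exponential families and the translates of any log-concave density. An MLR family is **stochastically ordered**: of any two distribution functions, one lies below the other.

## 4 Methods

### 4.1 Multiplicative Weights with an Isotonic Step

Thresholds lie in the grid $\mathcal G=T^{-3}\mathbb Z\cap[-2T,2T]$. When forming sets and errors, the endpoints $\pm2T$ stand for $\pm\infty$. For $t>n$, let $\hat P_{t,n}$ be the empirical law of $s_{t-n},\dots,s_{t-1}$. Put $\eta_n=12\sqrt{\ell/n}$.

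An **alarm** is a sequence $a_t\in\{0,1\}$ computed from past scores. We use the constant alarm $a_t=1$ and two other kinds.

- *Count alarms.* For $0\le j\le n\le T$ and $x\in\mathcal G$, fire if $t>n$ and at least $j$ of the last $n$ scores are at most $x$. The complements of these alarms are also included.
- *Analog alarms.* For $1\le n<t'\le T$, fire if $t\ge t'$ and $h(\hat P_{t,n},\hat P_{t',n})\le5\eta_n$.

A **trapezoid** is a function $\varphi_I(q)=(1-T\operatorname{dist}(q,I))_+$, where $I\subseteq[-2T,2T]$ is a closed interval with endpoints in $T^{-1}\mathbb Z$.

A **test** is a tuple $(i,a,\varphi,\lambda)$ consisting of a level, an alarm, a trapezoid and a stake $\lambda=\pm2^{-j}$ with $T^{-3}\le|\lambda|\le1/2$. It bets that level $i$ is miscalibrated on the rounds where the alarm fires and the threshold lies in $I$.

Every test starts with weight $w_1=1$. In round $t$, form
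$$W_{t,i}(x)=\sum_{a,\varphi,\lambda}w_t(i,a,\varphi,\lambda)\,\lambda\,a_t\,\varphi(x),$$
and play
$$
\bar q_t\in\operatorname*{arg\,min}_{\bar q\in\mathcal G^K,\ q_1\ge\dots\ge q_K}\ \sum_{i=1}^K\int_0^{q_i}W_{t,i}(x)\,dx. \tag{2}
$$
After observing the score, update
$$
w_{t+1}(i,a,\varphi,\lambda)=w_t(i,a,\varphi,\lambda)\big[1+\lambda a_t\varphi(q_{t,i})(\alpha_i-\mathrm{err}_{t,i})\big]. \tag{3}
$$

**Proposition 1.** *The updates (2)–(3) use a number of arithmetic operations polynomial in $K$ and $T$, and produce nested sets. For every score sequence, every $i$ and every $n\le T$,*
$$\Big|\frac1n\sum_{t=1}^n\mathrm{err}_{t,i}-\alpha_i\Big|\le C\sqrt{\ell/n}.$$

The next two theorems hold on a single event of probability at least $1-1/T$, simultaneously for all regular levels. Each level has its own $p,\varrho,\kappa,R$ and $V_T$.

### 4.2 Drift Driven by One Factor

**Theorem 4.1.** *Let $\mathcal P$ be any MLR family. At every $(p,\varrho)$-regular level, the thresholds (2) satisfy*
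$$
\mathcal E_T\le C\varrho^2\ell^4\,R\Big(\frac{1+V_T}{T}\Big)+C\Big(\frac{\kappa\ell}{T}\Big)^{2/3}.
$$
*If $\mathcal P$ is only stochastically ordered, the same bound holds with $h_1$ in place of $H$ in the definition of $R$.*

The number $\kappa$ measures how noisy the level's own coverage errors are. It multiplies $1/T$ and does not multiply the path length. The price of drift is set by the information in the whole score distribution.

### 4.3 Drift in Several Directions

For an arbitrary family, define the following.

- $\omega(\varepsilon)=\sup\{\Delta(P,Q):P,Q\in\mathcal P,\ h(P,Q)\le\varepsilon\}$.
- $N(\varepsilon)$ is the largest size of a subset of $\mathcal P$ whose pairwise $h$-distances exceed $\varepsilon$.
- $M$ is the largest size, over all $\varepsilon$, of such a subset with $h$-diameter at most $14\varepsilon$.
- $S(\varepsilon)$ is the least number of time intervals that partition $\{1,\dots,T\}$ so that the laws $P_t$ in each interval have $h$-diameter at most $\varepsilon$.

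**Theorem 4.2.** *Let $\mathcal P$ be any family. At every $(p,\varrho)$-regular level and for every $\varepsilon_0\in[9\eta_T,1]$, the thresholds (2) satisfy*
$$
\mathcal E_T\le C\,\omega(\varepsilon_0)^2+\frac{C\kappa\ell^2N(\varepsilon_0/13)}{T}
+\frac{CM^2\varrho^2\ell^3}{T}\sup_{\varepsilon\ge\varepsilon_0}\frac{\omega(\varepsilon)^2S(\varepsilon/13)}{\varepsilon^2}.
$$

For example, let $\mathcal P=\{P_z:z\in[0,1]^k\}$. Suppose that $q^*$ is Lipschitz in $z$ and that $h^2\asymp\|z-z'\|^\beta$ for some $\beta\in[1,2]$. Let $T\delta$ be one plus the path length of $z_t$. At a fixed level, taking $\varepsilon_0=r^{\beta/2}$ gives $\tilde O(r^2+r^{-k}/T+\delta r^{1-\beta})$. Optimizing $r$ gives
$$\mathcal E_T=\tilde O\big(\delta^{2/(1+\beta)}+T^{-2/(k+2)}\big).$$
The algorithm is told neither $k$, nor $\beta$, nor the parametrization.

## 5 Lower Bounds and Examples

### 5.1 Lower Bounds

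A **single-level rule** chooses $q_t$ from $\mathrm{err}_1,\dots,\mathrm{err}_{t-1}$ and an independent random seed. The quantile tracker is such a rule for any step sizes that are fixed or computed from its errors.

**Theorem 5.1.** *Let $1\le V\le T$ and $\delta=V/T$. Algorithms may be randomized and may know $V$. Each path below is deterministic and has $V_T\le V$.*

*(a) For every family $\mathcal P$, every regular level and every algorithm, even one that knows $\mathcal P$, some path in $\mathcal P$ has $\mathbb E\mathcal E_T\ge cR(\delta)$.*

*(b) Let $1/T\le\alpha\le1/2$. For every algorithm there is an MLR family, with a $(c\alpha,C)$-regular level $\alpha$ and $R(\delta)\le C\delta$, in which some path has $\mathbb E\mathcal E_T\ge c(\alpha T)^{-2/3}$. Here $\kappa\asymp1/\alpha$.*

*(c) Let $\mathcal P=\{F(\cdot-z):z\in[0,1]\}$, where $F$ has density at most $L$, and let the level be $(p,\varrho)$-regular. For every single-level rule, even one that knows $F$, some path has*
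$$\mathbb E\mathcal E_T\ge c(\varrho,L)\min\{(\kappa\delta)^{2/3},\ \delta^{1/2}\}.$$

*(d) Let $\alpha=1/2$. For every algorithm there is a stochastically ordered family, with a $(c,C)$-regular level $\alpha$ and $R(\delta)\le C\delta$, in which some path has $\mathbb E\mathcal E_T\ge c\delta^{2/3}$.*

Since $R(2\delta)\le2R(\delta)$, part (a) matches the first term of Theorem 4.1 for each individual family. Part (b) matches the second term in the worst case over families. Part (d) shows that the first assertion of Theorem 4.1 fails under stochastic order alone.

### 5.2 Uniform Scores with Drifting Location

For translates of the uniform law on $[0,1]$ we have $H^2=2\Delta$, so $R(\delta)=\delta/2$. At a fixed level our error is $\tilde O(\delta+T^{-2/3})$, against $\Omega(\delta^{2/3})$ for single-level rules. The oracle rate is attained once $V\ge T^{1/3}$. If the two endpoints drift separately, with the width bounded below, Theorem 4.2 gives $\tilde O(\delta+T^{-1/2})$.

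In the simulation of Ochoa Rivera and Tewari, the center follows a reflected Gaussian random walk. If its steps have standard deviation $\nu\le1$, then $\mathbb E\mathcal E_T=\tilde O(\nu^{4/3}+T^{-2/3})$. This is shown after the proof of Theorem 4.1.

### 5.3 Rare Events under Drifting Volatility

Let the residual be $e^{z_t}$ times a Student variable, with $z_t\in[0,1]$, and let the score be the logarithm of its absolute value. The score laws are translates of a log-concave density whose logarithm is Lipschitz. The family is therefore MLR, with $H\asymp\Delta$. Every level $\alpha\le1/2$ is $(c\alpha,C)$-regular, with constants depending only on the degrees of freedom. Thus
$$\mathcal E_T=\tilde O\big(\delta^{2/3}+(\alpha T)^{-2/3}\big).$$
Single-level rules incur $\Omega(\min\{(\delta/\alpha)^{2/3},\delta^{1/2}\})$. Sharing therefore gives polynomial gains for smooth densities as well.

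## 6 Discussion

Joint estimation can change the rate at which quantiles are tracked. Under MLR drift, each level pays once to learn its relation to the rest of the distribution, and otherwise matches an oracle that knows the family. The gain is largest when the density has a moving edge or the level is extreme. At a fixed level of a smooth family, Theorem 5.1(a) shows that no method improves on the exponent $2/3$.

Several questions remain. The running time is a polynomial of high degree, so practical use would need a much smaller set of tests, and we report no experiments. We have not optimized the logarithms or the factor $\varrho^2$. We have also not proved that the learning term of Theorem 4.2 is sharp in two or more dimensions.

## A Proofs

**Proof of Proposition 1.** Let $Z_t$ be the total weight. Then $Z_1\le KT^C$ is the number of tests. Each alarm is computable in polynomial time, because $h$ between two empirical laws is a maximum over $O(n^2)$ intervals. Problem (2) is solved by the recursion
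$$J_0=0,\qquad J_i(x)=\int_0^xW_{t,i}+\min_{x'\in\mathcal G,\ x'\ge x}J_{i-1}(x').$$

Put $g_{t,i}=\alpha_i-\mathrm{err}_{t,i}$, so that $Z_{t+1}-Z_t=\sum_iW_{t,i}(q_{t,i})g_{t,i}$. For $y\in(0,1)$ let
$$D_y=\{i:\mathrm{err}_{t,i}=0,\ \alpha_i>y\},\qquad U_y=\{i:\mathrm{err}_{t,i}=1,\ 1-\alpha_i>y\}.$$
Then $g_t=\int_0^1(\mathbb 1_{D_y}-\mathbb 1_{U_y})\,dy$.

Lowering every coordinate in $D_y$ by one grid step is feasible in (2). Indeed, if $i\in D_y$ then $q_{t,i}>-2T$, and if also $q_{t,i+1}=q_{t,i}$ then $i+1\in D_y$. In the same way, raising every coordinate in $U_y$ is feasible. The Lipschitz constants of the $W_{t,i}$ sum to at most $TZ_t$. Minimality in (2) therefore gives
$$\sum_{i\in D_y}W_{t,i}(q_{t,i})\le\frac{Z_t}{2T^2},\qquad-\sum_{i\in U_y}W_{t,i}(q_{t,i})\le\frac{Z_t}{2T^2}.$$
Integrating over $y$ gives $Z_{t+1}\le(1+T^{-2})Z_t$. Hence, on every sequence,
$$\text{every weight is at most }2Z_1\text{ at all times.}\tag{4}$$

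Take the tests with $a\equiv1$ and $I=[-2T,2T]$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\lambda\sum_{t\le n}g_{t,i}\le C\ell+\lambda^2n$. Choose $|\lambda|\asymp\sqrt{\ell/n}$ with either sign. The case $n\le4\ell$ is trivial. ∎

The first lemma is the reverse data-processing inequality of Bhatt et al. (2021) and Pensia et al. (2023). We include a proof of the form we need.

**Lemma A.1.** *If $P\ne Q$ have monotone likelihood ratio, then $H^2\le8\log(2/H)\,h_1^2$.*

*Proof.* Let $Y=(1-\sqrt{dQ/dP})_+$. After exchanging $P$ and $Q$ if necessary, $\mathbb E_PY^2\ge H^2/2$. The set $A=\{Y>y\}$ is a half-line up to null sets, and $Q(A)\le(1-y)^2P(A)$. Hence $y^2P(A)\le h_1^2$, and
$$\frac{H^2}2\le\int_0^12y\,P(Y>y)\,dy\le\frac{H^2}4+\int_{H/2}^1\frac{2h_1^2}{y}\,dy.\qquad∎$$

Let $\bar P_{t,n}$ be the average of $P_{t-n},\dots,P_{t-1}$. For a test at level $\alpha$, write $\chi_t=a_t\varphi(q_t)\in[0,1]$. Let $b_t=\alpha-\mathbb E[\mathrm{err}_t\mid\text{past}]$ be the conditional coverage error.

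**Lemma A.2.** *With probability at least $1-1/T$, for all $1\le n<t\le T$ and all tests,*
$$h(\hat P_{t,n},\bar P_{t,n})\le\eta_n,\tag{5}$$
$$\sum_{t=1}^T\chi_t\big[\lambda b_t-2\lambda^2(v+|b_t|)\big]\le C\ell.\tag{6}$$

*Proof.* The grid cuts $\mathbb R$ into cells, each of probability at most $T^{-2}$ under every $P\in\mathcal P$. Fix a time window and one of the at most $T^9$ intervals made of cells. Let $X$ count the scores of the window in this interval, and let $\bar X$ be the sum of the corresponding conditional probabilities.

For $|\mu|\le1$, the inequality $e^\mu-1\le\mu+\mu^2$ gives $\mathbb E\exp(\mu(X-\bar X)-\mu^2\bar X)\le1$. Take a union bound over intervals, windows and $\mu=\pm2^{-j}$ with $1/T\le|\mu|\le1$. With probability at least $1-T^{-2}$, all of them satisfy
$$|X-\bar X|\le|\mu|\bar X+x/|\mu|,\qquad x=14\ell.$$
If $\bar X\le x$, then $\mu=1$ gives $X\le3x$. Otherwise, a value of $\mu$ within a factor two of $\sqrt{x/\bar X}$ gives $|X-\bar X|\le3\sqrt{x\bar X}$. In both cases $(\sqrt X-\sqrt{\bar X})^2\le9x=126\ell$.

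Any interval lies between two cell intervals that differ by at most two cells. Since $\sqrt{126\ell/n}+\sqrt2/T\le\eta_n$, this proves (5).

For (6), put $g_t=\alpha-\mathrm{err}_t$. Its conditional mean is $b_t$, and its conditional second moment is $v+(2\alpha-1)b_t\le v+|b_t|$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. It follows from (3) that
$$\frac1{w_{n+1}}\exp\Big(\sum_{t\le n}\chi_t\big[\lambda b_t-2\lambda^2(v+|b_t|)\big]\Big)$$
is a supermartingale starting at one. With probability at least $1-T^{-2}$, its final value is at most $T^2Z_1$ for every test. Now apply (4). ∎

Until the proof of Theorem 5.1, we argue deterministically on this event. Tests may therefore be chosen in hindsight.

Fix a regular level. If $p<1/T$, then $\kappa>T$ and both upper bounds are trivial. So assume $p\ge1/T$. Then $\min\{\alpha,1-\alpha\}>T^{-2}$, which gives $|q_t^*|\le T$.

Call round $t$ *far* if $q_t$ is at distance more than $2$ from $[\min_{t'}q_{t'}^*,\max_{t'}q_{t'}^*]$. A *detector* consists of an alarm, a trapezoid and a sign $\sigma$. It is *active* in round $t$ if $\chi_t>0$. Given $r\ge2/T$, a *scale* is a number $u=2^j/T\in[r,1]$ with $j$ an integer. There are at most $C\ell$ scales.

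**Lemma A.3.** *Suppose that for each scale $u$ there are $N_u$ detectors and a set $\mathcal B_u$ of rounds such that:*

1. *at most $M_0$ of the detectors are active in any round, where $M_0\ge1$;*
2. *a detector that is active at $t\notin\mathcal B_u$ has $\sigma(q_t-q_t^*)\ge u$;*
3. *if $t\notin\mathcal B_u$ is not far and $e_t\ge6u$, then some detector has $\chi_t=1$.*

*Then*
$$\sum_te_t^2\le C\Big(Tr^2+\kappa\ell\Big(1+\sum_uN_u\Big)+M_0^2\varrho^2\ell\sum_uu^2|\mathcal B_u|\Big).$$

*Proof.* **Step 1: One detector.** For $u\in[2/T,1]$, choose the stake with sign $\sigma$ and $pu/(16v)<|\lambda|\le pu/(8v)$. It is available, because this range lies in $[T^{-3},1/8]$. Dividing (6) by $|\lambda|$ gives
$$\sum_t\chi_t\Big[\sigma b_t-\frac{|b_t|}4-\frac{pu}4\Big]\le\frac{C\kappa\ell p}{u}.\tag{7}$$
If $\sigma(q_t-q_t^*)\ge u$, then $\sigma b_t\ge pu$ by (1), so the bracket is at least $|b_t|/2\ge pu/2$. In every round the bracket is at least $-2|b_t|-pu$.

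**Step 2: Far rounds.** Apply (7) with $u=1$, $\sigma=+1$, the constant alarm and $I=[x,2T]$, where $x-\max_tq_t^*\in[3/2,2]$. Every active round has $q_t-q_t^*\ge1$. Together with the mirror-image detector, this gives
$$\sum_{t\text{ far}}|b_t|\le C\kappa\ell p.$$
Each far round has $|b_t|\ge p$, so there are at most $C\kappa\ell$ of them. In all other rounds $|q_t-q_t^*|\le3$, and so $|b_t|\le3\varrho p\,e_t$.

**Step 3: One scale.** Let $E=\sum_te_t^2$, and let $A_u$ count the rounds described in condition 3. Sum (7) over the $N_u$ detectors and multiply by $u/p$. Rounds outside $\mathcal B_u$ contribute nonnegative terms, with total at least $u^2A_u/2$. Therefore
$$
\begin{aligned}
\frac{u^2A_u}2&\le C\kappa\ell N_u+\frac{2uN_u}{p}\sum_{t\text{ far}}|b_t|+M_0\sum_{t\in\mathcal B_u}(6\varrho u\,e_t+u^2)\\
&\le C\kappa\ell N_u+6M_0\varrho\sqrt{u^2|\mathcal B_u|\,E}+M_0u^2|\mathcal B_u|.
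\end{aligned}
$$

**Step 4: All scales.** We have $e_t^2\le144r^2+144\sum_uu^2\mathbb 1\{e_t\ge6u\}$. At most $A_u+|\mathcal B_u|+C\kappa\ell$ rounds have $e_t\ge6u$. Put $G=\sum_uu^2|\mathcal B_u|$. Step 3 and the Cauchy–Schwarz inequality over scales give
$$E\le C\Big(Tr^2+\kappa\ell\Big(1+\sum_uN_u\Big)+M_0G\Big)+CM_0\varrho\sqrt{\ell GE}.$$
The last term is at most $E/2+CM_0^2\varrho^2\ell G$. ∎

**Proof of Theorem 4.1.** Let $\mathcal P$ be stochastically ordered, and take $r=(\kappa\ell/T)^{1/3}$. We may assume $r\le1$. Fix a scale $u$.

**Step 1: Window length and exceptional rounds.** Let $d_u$ be the least $h_1$-distance between two of $P_1,\dots,P_T$ whose quantiles differ by at least $u$. Let $n$ be the least integer with $\eta_n\le d_u/4$, so that $n\le C\ell/d_u^2$. If there is no such pair, set $n=0$.

Partition time into the least number $S_u$ of intervals on which $q_t^*$ has range at most $u$. A greedy partition shows that $S_u\le1+V_T/u$. Let $\mathcal B_u$ consist of the first $n$ rounds of each interval. Then
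$$u^2|\mathcal B_u|\le\min\{Tu^2,\ C\ell u^2S_u/d_u^2\},\tag{8}$$
where the left side is zero if $n=0$. For $t\notin\mathcal B_u$, each of the previous $n$ quantiles is within $u$ of $q_t^*$. If $n\ge T$, no detectors are needed, so assume $n<T$.

**Step 2: An alarm for each cut.** For $m\in u\mathbb Z$, let
$$\mathcal P_-=\{P_t:q_t^*\le m\},\qquad\mathcal P_+=\{P_t:q_t^*\ge m+u\}.$$
Suppose both are nonempty. Let $P^-$ be the stochastically largest member of $\mathcal P_-$, and $P^+$ the smallest member of $\mathcal P_+$. Then $h_1(P^-,P^+)\ge4\eta_n$.

Moving the endpoint of a half-line to the grid changes each square-root probability by at most $1/T$. So some half-line $A$ with endpoint in $\mathcal G$ has
$$\big|\sqrt{P^-(A)}-\sqrt{P^+(A)}\big|\ge3\eta_n .$$
By stochastic order, the same gap, in the same direction, separates every mixture of $\mathcal P_-$ from every mixture of $\mathcal P_+$. By (5), some count alarm $a^m$ therefore fires whenever the last $n$ laws all lie in $\mathcal P_-$, and is silent whenever they all lie in $\mathcal P_+$. If $\mathcal P_+$ is empty, let $a^m\equiv1$.

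**Step 3: Detectors.** For each $m\in u\mathbb Z$ between $\min_tq_t^*$ and $\max_tq_t^*+2$, use the alarm $a^m$, the interval $[m+4u,m+5u]$ and the sign $+1$. Let $t\notin\mathcal B_u$.

If this detector is active, then $q_t>m+3u$. Moreover, either $\mathcal P_+$ is empty or one of the last $n$ laws lies outside it. In both cases $q_t^*<m+2u$. This gives condition 2 of Lemma A.3.

Conversely, suppose $t$ is not far and $q_t-q_t^*\ge6u$. Choose $m$ with $q_t\in[m+4u,m+5u]$. Then $m$ is in the stated range and $q_t^*\le m-u$. The last $n$ laws lie in $\mathcal P_-$, so $\chi_t=1$.

The mirror-image detectors, built from complementary alarms, handle $q_t<q_t^*$. Conditions 1–3 thus hold with $M_0=4$ and $N_u\le8/u$.

**Step 4: Conclusion.** Take a pair attaining $d_u$, with quantile gap $\Delta\ge u$. By (8),
$$u^2|\mathcal B_u|\le C\ell\min\{T\Delta^2,\ (1+V_T)\Delta/h_1^2\}.$$
Also $Tr^2+\kappa\ell(1+\sum_uN_u)\le C(Tr^2+\kappa\ell/r)\le CTr^2$. Lemma A.3 now gives the stochastically ordered case, with $\ell^3$ in place of $\ell^4$.

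In the MLR case, the pair has $H\ge\mathrm{TV}\ge p\Delta\ge T^{-2}$. Lemma A.1 gives $h_1^2\ge cH^2/\ell$, which proves the first assertion. ∎

*The random walk of Section 5.2.* The reflected walk has the law of a 1-Lipschitz image of a free walk. Start a new time interval whenever the free walk has moved by more than $u/2$ since the current interval began. By optional stopping, these squared displacements have expected sum at most $T\nu^2$. Hence $\mathbb ES_u\le1+4T\nu^2/u^2$. For uniform scores $d_u^2\ge cu$, so (8) gives
$$\mathbb E\,u^2|\mathcal B_u|\le C\ell\big(1+\min\{Tu^2,T\nu^2/u\}\big)\le C\ell(1+T\nu^{4/3}).$$
Lemma A.3 gives the stated rate. The complement of the event in Lemma A.2 adds at most $1/T$.

**Proof of Theorem 4.2.** Take $r=\max\{\omega(\varepsilon_0),2/T\}$ and fix a scale $u$. To a round $t'$ and an alarm we attach two detectors. The first has sign $+1$ and interval $[x,2T]$, where $x-q_{t'}^*\in[3u,4u]$. The second is its mirror image.

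Conditions 2 and 3 of Lemma A.3 hold provided that, at each $t\notin\mathcal B_u$, some chosen alarm fires and every chosen alarm that fires has $|q_t^*-q_{t'}^*|\le u$. If $\omega(1)\le u$, then $t'=1$, the constant alarm and $\mathcal B_u=\emptyset$ suffice, because $h\le1$.

Otherwise, let $n$ be the least integer with $\omega(9\eta_n)\le u$. Then $2\le n\le T$. Write $\eta=\eta_n$ and $\varepsilon=13\eta\ge9\eta_{n-1}$. By minimality $\omega(\varepsilon)>u$, and hence $\varepsilon>\varepsilon_0$.

Let $\mathcal B_u$ consist of the first $n$ rounds of each interval in a partition attaining $S(\eta)$. Then
$$u^2|\mathcal B_u|\le C\ell\,\omega(\varepsilon)^2S(\varepsilon/13)/\varepsilon^2 .$$
For $t\notin\mathcal B_u$, the last $n$ laws are within $\eta$ of $P_t$ in the metric $h$, and so is their average. By (5), $h(\hat P_{t,n},P_t)\le2\eta$.

Scan the rounds outside $\mathcal B_u$ in order. Select $t'$ if $P_{t'}$ is more than $\eta$ from every law selected so far, and attach detectors to $t'$ and the analog alarm $(n,t')$. This gives $N_u\le2N(\varepsilon_0/13)$. The triangle inequality gives three facts.

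- Each $t\notin\mathcal B_u$ has a selected $t'\le t$ with $h(P_t,P_{t'})\le\eta$. Their empirical laws are within $5\eta$, so that alarm fires.
- If the alarm of $t'$ fires at $t\notin\mathcal B_u$, then $h(P_t,P_{t'})\le9\eta$. Hence $|q_t^*-q_{t'}^*|\le u$.
- Selected laws whose alarms fire in the same round, whether or not it lies in $\mathcal B_u$, are within $14\eta$ of each other. Hence condition 1 holds with $M_0=2M$.

Apply Lemma A.3 and sum over the at most $C\ell$ scales. ∎

**Proof of Theorem 5.1.** We use Le Cam's two-point bound. Consider two equally likely hypotheses whose quantiles in round $t$ differ by $\Delta\le1$. If the laws of the earlier observations are within total variation $1/2$, then $\mathbb Ee_t^2\ge\Delta^2/16$.

In each part we bound the error averaged over a prior, so some fixed instance is at least as bad. The path is constant after its last block.

**(a)** Fix $P,Q$ with $\Delta>0$, and let $n=\min\{T,\lceil1/(16H^2)\rceil\}$. Take $\min\{\lfloor T/n\rfloor,\lfloor V/\Delta\rfloor\}$ blocks of length $n$. In each block use $P$ or $Q$ according to an independent fair coin. Then $V_T\le V$.

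At most $n-1$ scores of a block precede any prediction in it. Their two laws are within total variation $\sqrt{n-1}\,H\le1/4$. So every round in a block costs at least $\Delta^2/16$. The blocks contain at least $c\min\{T,V/(\Delta H^2)\}$ rounds. Choose a pair attaining at least half of the supremum in $R(\delta)$.

**(b)** Let $x_0=\log(1/\alpha)$. For $z\in[0,1/4]$ and $\beta\in[0,1/2]$, consider the density
$$f_{z,\beta}(x)=Z^{-1}e^{-x+\beta\mathbb 1\{x>x_0\}}\,\mathbb 1\{x>z\},\qquad Z=e^{-z}+\alpha(e^\beta-1).$$
Since $Z\le e^\beta$, its quantile is $q^*=x_0+\beta-\log Z$. Moreover,
$$\partial_zq^*=e^{-z}/Z\in[0,1],\qquad\partial_\beta q^*=(e^{-z}-\alpha)/Z\in[1/7,1].$$
Thus $q^*\in[x_0,x_0+3/4]$. The density is at most $C\alpha$ within distance $3$ of $q^*$, and at least $c\alpha$ within distance $0.4$. So the level is $(c\alpha,C)$-regular.

Let $m=\lceil(\alpha T)^{1/3}\rceil$ and $r=c_0/m$, where $c_0\le1/4$ is a small constant. Take $m$ blocks of length $\lfloor T/m\rfloor$. In block $j$ use $z_j=jr$ and $\beta_j=(j+\xi_j)r$, with independent fair bits $\xi_j$.

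Both parameters are nondecreasing in $j$. Hence these $m$ laws form an MLR family, and $V_T\le1$. For $j<k$, only the $j$th of the two laws charges $(z_j,z_k]$, so $H^2\ge c(z_k-z_j)$. Also $\Delta\le3(z_k-z_j)$. This gives $R(\delta)\le C\delta$.

Flipping $\xi_j$ moves the quantile by at least $r/7$. It leaves the conditional laws on either side of $x_0$ unchanged. The mass above $x_0$ is of order $\alpha$ and changes by $O(\alpha r)$, while the mass below is at least $1/7$. The squared Hellinger distance for the whole block is therefore at most $C\alpha r^2T/m\le Cc_0^2$. For small $c_0$, every round in a block costs at least $cr^2$, and the blocks contain at least $T/2$ rounds.

**(c)** Put
$$a=\frac1{4\varrho},\qquad r=a\min\{(\kappa\delta)^{1/3},\delta^{1/4}\},\qquad n=\Big\lceil\frac r{128\delta}\Big\rceil .$$
Then $(n-1)r^2\le a^3\kappa/128$ and $nr^2\le2/r$. Take $\min\{\lfloor T/n\rfloor,\lfloor V/r\rfloor\}$ blocks of length $n$, each with $z=0$ or $z=r$ by a fair coin. They contain at least $cT$ rounds. It suffices to show that each block costs at least $c(\varrho,L)nr^2$, conditionally on the seed and the earlier blocks.

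Call a round *wild* if $|q_t-q^*(F)|>a$. In any other round, the coverage probabilities under the two hypotheses are within $p/2\le v/2$ of $1-\alpha$, and differ by at most $\varrho pr$. Their Kullback–Leibler divergence is thus at most $4\varrho^2r^2/\kappa$. In a wild round they differ by at most $Lr$.

Let $\mu_0,\mu_1$ be the laws of the block's first $n-1$ errors under $z=0$ and $z=r$. Let $\mu'$ be the hybrid law that uses $z=0$ in wild rounds and $z=r$ in the others. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mu_0,\mu')\le1/16$.

Let $\Omega$ be the event that more than $1/(16Lr)$ of these rounds are wild. If $\mu_0(\Omega)\ge1/16$, the wild rounds alone cost at least $c(\varrho,L)/r$, which is enough.

Otherwise $\mu'(\Omega)\le1/8$. Couple $\mu'$ and $\mu_1$ round by round. They can first disagree only in a wild round, and do so within the first $\lfloor1/(16Lr)\rfloor$ wild rounds with probability at most $1/16$. Hence $\mathrm{TV}(\mu',\mu_1)\le3/16$ and $\mathrm{TV}(\mu_0,\mu_1)\le1/4$. Every round of the block then costs at least $r^2/16$.

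**(d)** Let $r=\delta^{1/3}/2$ and let $P$ be uniform on $(0,1]$. Let $Q_0$ have density $1-r$ on $(0,1/2]$ and $1+r$ on $(1/2,1]$. Cut $(1/4,1/2]$ into $T^3$ equal cells. Obtain $Q$ from $Q_0$ by multiplying the density by $3/2$ on one half of each cell and by $1/2$ on the other, choosing the halves by independent fair coins.

This preserves the median, and changes the distribution function only on $(1/4,1/2]$, by at most $T^{-3}\le r/4$. So $\{P,Q\}$ is stochastically ordered and the level is $(c,C)$-regular. Also $H(P,Q)\ge c$, which gives $R(\delta)\le C\delta$.

Use the blocks and coins of part (a) for the pair $(P,Q_0)$, but draw scores from $Q$ in place of $Q_0$. Two scores share a cell with probability at most $1/T$. When no two do, their positions within the cells are independent and uniform after averaging over $Q$. So, given the block coins, the stream is within total variation $1/T$ of the stream generated with $Q_0$.

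The total variation bound in part (a) becomes $1/4+2/T\le1/2$, so its conclusion still holds. Since $\Delta(P,Q_0)\ge r/3$ and $H(P,Q_0)^2\le r^2$, we obtain $\mathbb E\mathcal E_T\ge c\min\{r^2,\delta/r\}\ge c\delta^{2/3}$. ∎
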